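\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Classes{\mathcal{L}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\cfx{\mathbf{c}}
\def\uu{\mathbf{u}}
\def\e{\mathbf{e}}
\def\p{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\journal{}

\begin{document}

\begin{frontmatter}

\title{The Price of Honoured Recourse under Model Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under model multiplicity, a decision is often made by an ensemble of equally performing models, each with its own counterfactual explanation (CE). We call recourse \emph{honoured} if a user who follows the ensemble's recommendation and reapplies receives a different decision from that ensemble. We first prove an impossibility theorem: any method that makes finitely many queries, selects one of the models' predictions and one of their CEs, and always honours its recourse, copies the predictions of a single model. This covers argumentative ensembling. We then determine what can be achieved by \emph{combining} CEs in binary classification. Suppose that each of $m$ models on $\R^d$, $d\ge2$, offers recourse of Euclidean cost at most one, and that the ensemble must follow every majority leading by more than $k\le m/4-1$ votes. For linear models, the least cost that any ensemble can guarantee is of order
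\[
\Lambda=\frac{m}{k+1}\sqrt{\min\{k+1,d\}},
\]
and a random walk along the given CEs attains it in expected polynomial time. The same order holds for non-linear models up to a curvature of order $\Lambda^{-2}$, beyond which no finite cost can be guaranteed. For majority vote over an odd number of models, we obtain the cost and the curvature threshold exactly.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Model Multiplicity (MM) arises when several models fit a task equally well and yet disagree on individual inputs \cite{Breiman,Marx,Black}. Consider a bank which decides loan applications with an ensemble of three such models, all of which reject an applicant $\x$. Each model offers a counterfactual explanation (CE), that is, a change to $\x$ which it would accept \cite{Wachter,Ustun}. The bank must turn three predictions and three CEs into one decision and one recommendation.

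Jiang et al.~\cite{JiangAAMAS,Jiang25} formalise this task as \emph{recourse-aware ensembling} (RAE). Their \emph{argumentative ensembling} selects a set of agreeing models together with CEs that are valid for all of the selected models. It gives up majority vote in exchange for this guarantee.

However, the selection is made anew for every input. When the applicant has made the recommended change and returns, other models may be selected, and the loan may be refused again. The applicant needs the recommendation to be \emph{honoured} by the ensemble itself. Can an ensemble guarantee this and still benefit from having several models? How much of majority vote must it give up, and what does the applicant pay?

In this paper, we answer these questions in the worst case. Following related work (Section~\ref{sec:related}) and preliminaries (Section~\ref{sec:prelim}), our contributions are as follows.

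\begin{itemize}
\item We prove that every query-based method which selects among the models' predictions and CEs, and honours its recourse, is a dictatorship (Section~\ref{sec:honoured}). For methods which use the same information as argumentative ensembling, this holds even with nearest-neighbour CEs.
\item We introduce \emph{random-walk ensembling}, which combines the CEs (Sections~\ref{ssec:def} and~\ref{ssec:walk}). For linear models it satisfies both majority vote and honoured recourse.
\item We determine, up to absolute constants, the optimal trade-off between majority vote and the cost of recourse, and the amount of non-linearity at which recourse can disappear (Section~\ref{ssec:tradeoff}). Our method attains this trade-off for linear models.
\item For majority vote over an odd number $m$ of models we obtain exact values (Section~\ref{ssec:exact}). Recourse for linear models becomes more expensive by a factor of at most $1/\sin(\pi/2m)$, and this is attained.
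\item We derive the resulting trade-off between accuracy and cost, and treat CEs for both labels, other norms and more labels (Section~\ref{ssec:discussion}). We conclude with limitations and open problems (Section~\ref{sec:conclusion}).
\end{itemize}

\section{Related Work}
\label{sec:related}

{\bf Counterfactual Explanations and MM.}
Pawelczyk et al.~\cite{Pawelczyk} bound the cost of CEs under multiplicity for two classifiers. Leofante et al.~\cite{Leofante} compute CEs which are valid for all of a set of neural networks, and Turbal et al.~\cite{Turbal} do so for an ellipsoidal approximation of the Rashomon set. Jabbari~\cite{Jabbari} minimises the worst loss over a set of models under a budget. Perturbations which flip several linear classifiers are also studied as adversarial attacks \cite{Perdomo}. A CE valid for all models need not exist, even for two linear models. We ask instead what an ensemble can guarantee on every instance. The closest work is \cite{JiangAAMAS,Jiang25}, from which we take the problem of aggregating predictions and CEs together. The properties proposed there concern one input at a time, whereas honoured recourse links the decisions at two inputs.

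{\bf Impossibility Theorems.}
Our first results have the form of Arrow's theorem \cite{Arrow}, but assume no independence axiom: the decision at one input may depend on the models' behaviour at others. Fokkema et al.~\cite{Fokkema} prove a different impossibility, between recourse and continuity of explanations, for a single model.

{\bf Plank Theorems.}
A plank is the region between two parallel hyperplanes. We relate ensemble recourse to the theorems of Bang~\cite{Bang}, Ball~\cite{Ball}, and Jiang and Polyanskii~\cite{JP} on coverings by planks, and the last of these supplies the upper bounds in Section~\ref{ssec:exact}. Our extremal question can also be read as one on multiple packings of spherical caps \cite{BF}, with multiplicity close to half the number of caps.

For $d\ge k+1$, the existence statement in our Lemma~\ref{lem:walk} also follows, with constant $1$ in place of $2$, from the strong polarization inequality of Mart\'inez and Ortega-Moreno~\cite{MO} in the weighted form of \cite{GOP}. That proof averages over exponentially many critical points, while ours is elementary and gives an efficient algorithm. Steering a random walk by the currently critical constraints is familiar from Lovett and Meka~\cite{LM}, who walk orthogonally to these constraints. We walk inside their span, and our analysis is a discrete version of the classical bound on the local time of a martingale.

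\section{Preliminaries}
\label{sec:prelim}

Let $\Classes$ be a finite set of at least two \emph{labels}. A \emph{model} is a map $M:\R^d\to\Classes$. A \emph{generator} for $M$ is a map $G:\R^d\to\R^d$ with $M(G(\x))\ne M(\x)$ for all $\x$, so that $G(\x)$ is a CE for $\x$. A \emph{profile} is a list of $m$ models $M_i$ with generators $G_i$. The \emph{votes} at $\x$ are $(M_1(\x),\dots,M_m(\x))$. We write $|\cdot|$ for the Euclidean norm.

We use the following published results.

\begin{itemize}
\item \emph{Zone theorem} \cite{JP}. If $\uu_1,\dots,\uu_m\in\R^d$ are unit vectors and $\alpha_i\ge0$ satisfy $\sum_i\alpha_i\le\pi/2$, then some unit vector $\e$ has $|\ip{\uu_i}{\e}|\ge\sin\alpha_i$ for all $i$. (By compactness, this is equivalent to the statement that zones covering the sphere have total width at least $\pi$.)
\item \emph{Plank theorem} \cite{Ball}. If $f_1,\dots,f_m$ are linear functionals of norm one on a finite-dimensional normed space and $w_i\ge0$, then some $\y$ with $\|\y\|\le\sum_iw_i$ has $|f_i(\y)|\ge w_i$ for all $i$.
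\item \emph{John's theorem} \cite{John}. Every norm $\|\cdot\|$ on $\R^d$ satisfies $\|\y\|\le|\y|\le\sqrt d\,\|\y\|$ after a linear change of coordinates.
\item \emph{Product colouring theorem} \cite{GL}. Let $|\Classes|\ge3$, and let $g:\Classes^m\to\Classes$ satisfy $g(v)\ne g(w)$ whenever $v_i\ne w_i$ for all $i$. Then $g(v)=\sigma(v_i)$ for a fixed index $i$ and a fixed permutation $\sigma$ of $\Classes$.
\end{itemize}

The first is needed only from Section~\ref{ssec:exact} onwards, and the others only in Section~\ref{ssec:discussion}.

\section{Honoured Recourse under Model Multiplicity}
\label{sec:honoured}

\subsection{Problem Statement and Desirable Properties}

An \emph{ensembling method} is a possibly randomised procedure which, given a profile and an input $\x$, returns a label $\ell$ and a recommendation $\cfx\in\R^d$. An output is \emph{possible} if some run of the method returns it.

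\begin{definition}
A method \emph{honours recourse from $\ell$} on a profile iff, whenever $(\ell,\cfx)$ is possible at some input, the label $\ell$ is not possible at $\cfx$. It \emph{honours recourse} iff it does so from every label.
\end{definition}

Copying the label and the CE of one fixed model honours recourse, but defeats the purpose of ensembling.

\begin{definition}
A method is a \emph{dictatorship} on a profile iff there is an index $i$ such that, at every input $\x$, the only possible label is $M_i(\x)$.
\end{definition}

Solutions to RAE are subsets of the given models and CEs. We capture this as follows.

\begin{definition}
A method is \emph{selective} iff at each $\x$ it returns one of the labels $M_i(\x)$ and one of the CEs $G_j(\x)$. A selective method is:
\begin{itemize}
\item \emph{query-based} iff each run accesses the profile only by evaluating models and generators at finitely many, adaptively chosen, points;
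\item \emph{table-based} iff its possible choices of a label and an index $j$ depend only on the \emph{table} at $\x$, which lists all values $M_i(\x)$ and $M_i(G_j(\x))$.
\end{itemize}
\end{definition}

Augmented ensembling and s-preferred argumentative ensembling \cite{Jiang25} are table-based for any fixed model preference, if we regard each CE they return as a possible recommendation. Query-based methods may in addition measure accuracy on a test set, or look ahead by any finite number of reapplications.

The experiments in \cite{Jiang25} use nearest-neighbour CEs. In a \emph{nearest-neighbour profile} there is a finite ordered dataset on which no model is constant, and $G_i(\x)$ is the closest data point which $M_i$ labels differently from $\x$, with ties broken by the order.

\begin{example}
Let $\e_1,\e_2,\e_3$ be unit vectors in the plane at angles of $120^\circ$, and let the dataset consist of the points $\e_i$ and $1.1\e_i$. Three equally preferred models all reject the origin and all accept each $1.1\e_i$, while only $M_i$ accepts $\e_i$. At the origin, s-preferred argumentative ensembling rejects and recommends one of the $\e_i$, say $\e_1$. At $\e_1$, the models $M_2$ and $M_3$ agree on rejection and share the CE $1.1\e_1$, so they form the largest extension. The applicant is rejected again.
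\end{example}

\subsection{Selecting Counterfactuals Forces a Dictatorship}

We now show that changing the argumentation semantics, or gathering more information, cannot remove this behaviour.

\begin{lemma}
\label{lem:index}
Let $U\subseteq\Classes^m\times\Classes$ contain a pair $(v,\ell)$ for every $v\in\Classes^m$. Suppose that each label $\ell$ has an index $i(\ell)$ such that $v_{i(\ell)}=\ell$ whenever $(v,\ell)\in U$. Then all the indices $i(\ell)$ are equal.
\end{lemma}

\begin{proof}
Otherwise, for each index $j$ we can choose a label $v_j$ with $i(v_j)\ne j$. Take $(v,\ell)\in U$ and let $j=i(\ell)$. Then $v_j=\ell$, so $i(v_j)=j$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:dictator}
Consider a query-based selective method.
\begin{itemize}
\item[(i)] If it honours recourse from $\ell$ on all profiles, then every profile has an index $i(\ell)$ such that $\ell$ is possible at $\x$ only if $M_{i(\ell)}(\x)=\ell$.
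\item[(ii)] If it honours recourse on all profiles, then it is a dictatorship on every profile.
\end{itemize}
\end{theorem}

\begin{proof}
Given finitely many runs on a profile, let their \emph{trace} be the finite set consisting of their inputs, the points they query and the points the generators return to them. Any non-constant models which agree with the original ones on the trace can be given generators which repeat the recorded answers. The given runs are then also runs on this new profile.

Suppose that (i) fails for some profile. Then for each $i$ there is a run returning $\ell$ at an input $\x_i$ with $M_i(\x_i)\ne\ell$. Choose $\z$ outside the trace of these $m$ runs. Form a new profile which preserves the runs and has
\[
M_i(\z)=\ell\quad\text{and}\quad G_i(\z)=\x_i\qquad\text{for all }i.
\]
These are valid CEs, since $M_i(\x_i)\neq\ell$. Being selective, the method returns $(\ell,\x_i)$ at $\z$ for some $i$. But $\ell$ is still possible at $\x_i$, so recourse is not honoured.

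Suppose that (ii) fails for some profile. Then for each $i$ there is a run whose label differs from that of $M_i$ at the same input. Form a new profile which preserves these runs and in which every $v\in\Classes^m$ occurs as the votes at some point outside their trace. Let $U$ be the set of pairs consisting of the votes at an input and a label possible there, on this new profile. By (i) and Lemma~\ref{lem:index}, a single model agrees with every possible label. This contradicts one of the preserved runs.
\end{proof}

The proof prescribes labels at finitely many points only. It therefore applies within any model class which can fit arbitrary labels on finite sets, such as ReLU networks or decision trees. Part (i) covers the case in which only rejected applicants are owed recourse. The method must then accept everyone whom some fixed model accepts, including all of that model's false positives.

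Theorem~\ref{thm:dictator} uses the freedom, present in RAE, to supply any valid CEs. For table-based methods this freedom is not needed.

\begin{theorem}
\label{thm:nn}
Let $d\ge2$. A table-based selective method which honours recourse on all nearest-neighbour profiles is a dictatorship on all of them, with the same index throughout.
\end{theorem}

\begin{proof}
Let $U$ be the set of pairs $(v,\ell)$ such that $\ell$ is possible at an input with votes $v$ in some nearest-neighbour profile. Every $v$ occurs in $U$, so it suffices to verify the hypothesis of Lemma~\ref{lem:index}. Suppose that it fails for $\ell$. Then for each $i$ there is a table $T_i$, arising at some input of some nearest-neighbour profile, on which $\ell$ is possible although model $i$ does not vote for $\ell$. Let $v^{i,0}$ be the votes at this input, and let $v^{i,1},\dots,v^{i,n_i}$ be the votes at the data points, sorted by distance from it and then by the order.

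Take distinct unit vectors $\e_1,\dots,\e_m$. Form a dataset of the points $\p_{i,j}=(1+j\epsilon)\e_i$, $0\le j\le n_i$. Choose models which have votes $v^{i,j}$ at $\p_{i,j}$ and all vote $\ell$ at the origin. For small $\epsilon>0$, the other data points closest to $\p_{i,0}$ are $\p_{i,1},\dots,\p_{i,n_i}$, in this order, and every model finds its CE among them. Thus the table at $\p_{i,0}$ is $T_i$, and $\ell$ is possible there.

The data points closest to the origin are $\p_{1,0},\dots,\p_{m,0}$, and $M_i(\p_{i,0})\ne\ell$. Hence every model's CE at the origin is one of these points. The method returns $\ell$ at the origin and recommends a point at which $\ell$ is possible, a contradiction.
\end{proof}

\section{Random-Walk Ensembling}
\label{sec:main}

We now allow recommendations other than the given CEs. Unless stated otherwise, $\Classes=\{0,1\}$, label $1$ means acceptance, and recourse is owed to rejected inputs. Each model accepts a non-empty closed set $A_i$. Its \emph{cost} $\delta_i(\x)$ is the distance from $\x$ to $A_i$, which is zero if it accepts $\x$.

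\subsection{Definition}
\label{ssec:def}

We first quantify how much of majority vote is kept.

\begin{definition}
Let $0\le k<m$ be an integer. An \emph{ensemble} is a map $F:\R^d\to\{0,1\}$, which may depend on the models in any way. It satisfies \emph{$k$-majority} iff $F(\x)=\ell$ whenever the votes for $\ell$ at $\x$ outnumber the others by more than $k$. The \emph{quota rule} $F_k$ accepts iff at least $q=\lceil(m-k)/2\rceil$ models accept.
\end{definition}

The rule $F_k$ satisfies $k$-majority, and any ensemble satisfying $k$-majority accepts only points which $F_k$ accepts. For odd $m$, $F_0$ is majority vote. Throughout, we write
\[
h=k+1,\qquad r=\min\{h,d\},\qquad \Lambda=\frac{m\sqrt r}{h},
\]
so that $1\le\Lambda\le m$. Next, we quantify non-linearity.

\begin{definition}
For $\kappa>0$, a model has \emph{curvature at most $\kappa$} iff its accepted set is a union of closed balls of radius $1/\kappa$. It is \emph{flat}, or has curvature $0$, iff this set is a union of closed half-spaces.
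\end{definition}

Linear models are flat, as are all models with a convex rejection region. A flat model has curvature at most $\kappa$ for every $\kappa$. If a model accepts $\{f\ge0\}$, where $\nabla f$ is $\beta$-Lipschitz and has length at least $\gamma>0$ on $\{f=0\}$, then it has curvature at most $\beta/\gamma$.

\begin{definition}
The \emph{price of honoured recourse} $\Pi(m,k,d,\kappa)$ is the infimum of all $K$ with the following property. For any $m$ models on $\R^d$ of curvature at most $\kappa$, there is an ensemble satisfying $k$-majority which accepts a point within distance $K$ of every $\x$ with $\max_i\delta_i(\x)\le1$. If there is no such $K$, the price is $\infty$.
\end{definition}

The unit of cost is immaterial: for individual costs at most $\delta$, rescaling gives the price $\delta\,\Pi(m,k,d,\kappa\delta)$.

\begin{example}
\label{ex:orth}
Let $d=m$, and let $M_i$ accept iff the $i$th feature is at least $1$. At the origin, the closest CE of each model convinces no other model, while the sum of $q$ of these CEs convinces $q$ models at cost $\sqrt q$. Summing does not always work. If three models accept $\{\ip{\uu_i}{\cdot}\ge1\}$ for unit vectors $\uu_i$ at angles of $120^\circ$, then all of them reject $\uu_1+\uu_2$.
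\end{example}

Our method examines a change $\y$ and its opposite together, and moves along the CEs of models which reject both.

\begin{definition}
\label{def:walk}
For flat models, \emph{random-walk ensembling} returns the label $F_k(\x)$. If this is $0$, let $\cfx_i$ be a closest point of $A_i$ to $\x$, and let $\bar\delta=\frac1m\sum_i|\cfx_i-\x|$. Start with $\y=0$ and, while $F_k$ rejects both $\x+\y$ and $\x-\y$, do the following:
\begin{enumerate}
\item choose a set $B$ of $h$ models which reject both $\x+\y$ and $\x-\y$;
\item compute an orthonormal basis $(\e_j)$ of the span of $\{\cfx_i-\x:i\in B\}$;
\item add $(\bar\delta/\sqrt r)\sum_j\sigma_j\e_j$ to $\y$, where the $\sigma_j$ are fresh independent uniform signs.
\end{enumerate}
Then recommend one of $\x\pm\y$ which $F_k$ accepts.
\end{definition}

Step 1 is always possible, because at least $m-2(q-1)\ge h$ models reject both points. The method uses only one CE per model and label queries. Its recommendation is honoured by construction, so it remains to bound its running time and cost.

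\subsection{Analysis of the Walk}
\label{ssec:walk}

\begin{lemma}
\label{lem:walk}
Let $\uu_1,\dots,\uu_m\in\R^d$ be unit vectors, let $w_1,\dots,w_m\ge0$ have mean $w>0$, and let $\epsilon>0$. Consider a process which starts at $\y_0=0$ and at each time $t$, depending on its past, either stops or names a set $B$ of $h$ indices with $|\ip{\uu_i}{\y_t}|\le w_i$ for all $i\in B$. In the latter case,
\[
\y_{t+1}=\y_t+\frac{\epsilon w}{\sqrt r}\sum_j\sigma_j\e_j,
\]
where $(\e_j)$ is an orthonormal basis of the span of $\{\uu_i:i\in B\}$ and the $\sigma_j$ are fresh independent uniform signs. Then the number $N$ of steps satisfies
\[
\E N\le4(1+1/\epsilon)^2\Lambda^2
\quad\text{and}\quad
\E|\y_N|^2\le4(1+\epsilon)^2w^2\Lambda^2.
\]
Moreover, some $\y$ with $|\y|\le2w\Lambda$ has $|\ip{\uu_i}{\y}|\ge w_i$ for all but at most $k$ indices.
\end{lemma}

\begin{proof}
Let $\eta=\epsilon w/\sqrt r$. Conditionally on the past, a step $\z$ has mean zero and length at most $\eta\sqrt r=\epsilon w$. It also satisfies
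\[
\E\ip{\uu_i}{\z}^2=\eta^2\sum_j\ip{\uu_i}{\e_j}^2\le\eta^2,
\]
with equality for $i\in B$.

Put $b_i=w_i+\epsilon w$, and define
\[
\psi_i(s)=\begin{cases}s^2&\text{if }|s|\le b_i,\\ 2b_i|s|-b_i^2&\text{otherwise,}\end{cases}
\qquad
\Psi(\y)=\sum_{i=1}^m\psi_i(\ip{\uu_i}{\y}).
\]
Each $\psi_i$ is convex and satisfies $\psi_i(s)\le2b_i|s|$. By Jensen's inequality, no term of $\Psi$ decreases in conditional expectation during a step. For $i\in B$, the argument of $\psi_i$ lies in $[-b_i,b_i]$ both before and after the step, so this term increases in conditional expectation by exactly $\eta^2$. Each step thus adds at least $h\eta^2$ to $\Psi$ in conditional expectation.

Fix $n$, and let $N'=\min\{N,n\}$ and $\tau=\eta^2\,\E N'$. Since martingale increments are orthogonal, $\E\ip{\uu_i}{\y_{N'}}^2\le\tau$ and $\E|\y_{N'}|^2\le r\tau$. Therefore
\[
h\tau\le\E\Psi(\y_{N'})\le\sum_i2b_i\,\E|\ip{\uu_i}{\y_{N'}}|\le2(1+\epsilon)mw\sqrt\tau.
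\]
It follows that $\tau\le4(1+\epsilon)^2m^2w^2/h^2$, which gives both bounds with $N'$ in place of $N$. Let $n\to\infty$. Monotone convergence gives the first bound, so $N$ is almost surely finite, and Fatou's lemma gives the second.

For the last claim, run the process until at most $k$ indices have $|\ip{\uu_i}{\y_t}|<w_i$. Some outcome has length at most $2(1+\epsilon)w\Lambda$. The set of vectors with at most $k$ such indices is closed, so the claim follows by compactness as $\epsilon\to0$.
\end{proof}

\begin{theorem}
\label{thm:walk}
For flat models and any $0\le k<m$, random-walk ensembling satisfies $k$-majority and honours recourse from rejection. It takes at most $16\Lambda^2\le16m^2$ rounds in expectation, and its recommendation has expected cost at most $4\Lambda\bar\delta$.
\end{theorem}

\begin{proof}
If $F_k(\x)=0$, then some model rejects $\x$, so $\bar\delta>0$. A flat model which accepts $\x$ accepts a half-space containing $\x$, and hence one of $\x\pm\y$. Such a model is never in $B$.

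For any other model, let $\uu_i=(\cfx_i-\x)/\delta_i(\x)$. The point $\cfx_i$ lies in a half-space contained in $A_i$, and is its closest point to $\x$. This half-space is therefore $\{\x+\y:\ip{\uu_i}{\y}\ge\delta_i(\x)\}$. If the model rejects both $\x\pm\y$, then $|\ip{\uu_i}{\y}|<\delta_i(\x)$. Lemma~\ref{lem:walk} now applies with $w_i=\delta_i(\x)$, $\epsilon=1$, and arbitrary $\uu_i$ for the models accepting $\x$.
\end{proof}

\subsection{The Optimal Trade-off}
\label{ssec:tradeoff}

We now show that no ensemble guarantees a cost of smaller order, and extend the analysis to curved models. The lower bound divides the models among orthogonal planes, so that the applicant must move far in many planes at once.

\begin{lemma}
\label{lem:lower}
Let $d\ge2$, $4h\le m$ and $t=\min\{h,\lfloor d/2\rfloor\}$. There are unit vectors $\uu_1,\dots,\uu_m$, each lying in one of $t$ mutually orthogonal coordinate planes, with the following property. If $\ip{\uu_i}{\y}\ge1$ for at least $q$ indices, then the projections of $\y$ on at least $t/2$ of the planes have length at least $m/(5\pi h)$. In particular, $|\y|\ge\Lambda/40$.
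\end{lemma}

\begin{proof}
Let $n=\lfloor m/2\rfloor$, $s=\lfloor n/t\rfloor$ and $a=\lceil h/t\rceil$. Since $n\ge2h\ge2t$, we have $a\le s$. In each plane, take the $s$ antipodal pairs of vertices of a regular $2s$-gon. Add arbitrary pairs in these planes until there are $n$ pairs, and one further vector if $m$ is odd.

Let $\y$ be as in the statement, and call a pair $\pm\uu$ \emph{idle} if $|\ip{\uu}{\y}|<1$. Each pair contributes at most one index with $\ip{\uu_i}{\y}\ge1$, and idle pairs contribute none. Hence the number of idle pairs is at most $(m+1)/2-q\le h/2$.

Let $\rho=2s/(\pi a)$, and consider a plane in which the projection of $\y$ has length at most $\rho$. The $s$ diagonals through the centre of its polygon are spaced at angles $\pi/s$. Thus at least $a$ of them are within angle $a\pi/(2s)$ of a line perpendicular to the projection. Their pairs are idle, because $\rho\sin(a\pi/(2s))<1$. There are consequently at most $h/(2a)\le t/2$ such planes.

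Finally, $s\ge n/(2t)$, $a\le2h/t$ and $n\ge2m/5$ give $\rho\ge m/(5\pi h)$. As $t\ge r/3$, we obtain $|\y|\ge\rho\sqrt{t/2}\ge\Lambda/(5\pi\sqrt6)\ge\Lambda/40$.
\end{proof}

For a unit vector $\uu$ and $\kappa\ge0$, define
\[
\phi_\kappa(\rho)=\frac{2+\kappa+\kappa\rho^2}{2(1+\kappa)},
\qquad
D_\kappa(\uu)=\{\y:\ip{\uu}{\y}\ge\phi_\kappa(|\y|)\}.
\]
For $\kappa>0$, expanding the square shows that $D_\kappa(\uu)$ is the closed ball with centre $(1+1/\kappa)\uu$ and radius $1/\kappa$. For $\kappa=0$ it is a half-space. In both cases it is at distance $1$ from the origin. These sets represent the worst case, in the following sense.

\begin{lemma}
\label{lem:ball}
If $M_i$ has curvature at most $\kappa$ and $\delta_i(\x)\le1$, then there is a unit vector $\uu_i$ such that $M_i$ accepts $\x+\y$ for all $\y\in D_\kappa(\uu_i)$ with $\kappa|\y|\le1$.
\end{lemma}

\begin{proof}
Take a half-space or ball in $A_i$, as given by the curvature bound, containing a closest point to $\x$. If $\kappa=0$, let $\uu_i$ be the inward normal of the half-space. Otherwise, the centre of the ball is $\x+s\uu_i$ for a unit vector $\uu_i$ and some $0\le s\le1+1/\kappa$. The convex function $s'\mapsto|\y-s'\uu_i|$ is at most $1/\kappa$ at $s'=0$ and at $s'=1+1/\kappa$. It is therefore at most $1/\kappa$ at $s$.
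\end{proof}

\begin{theorem}
\label{thm:main}
Let $d\ge2$ and $0\le k\le m/4-1$.
\begin{itemize}
\item[(i)] If $\kappa\le1/(8\Lambda^2)$, then $\Lambda/40\le\Pi(m,k,d,\kappa)\le4\Lambda$. The lower bound holds already for linear models.
\item[(ii)] If $\kappa>1600/\Lambda^2$, then $\Pi(m,k,d,\kappa)=\infty$. Indeed, there are models, each offering recourse of cost $1$ at the origin, for which every ensemble satisfying $k$-majority rejects all of $\R^d$.
\end{itemize}
\end{theorem}

\begin{proof}
Let us first prove the upper bound. Let $\max_i\delta_i(\x)\le1$, and take the vectors $\uu_i$ of Lemma~\ref{lem:ball}. Lemma~\ref{lem:walk} with all $w_i=2$ gives $\y$ with $|\y|\le4\Lambda$ and $|\ip{\uu_i}{\y}|\ge2$ for at least $m-k$ indices. We have $\kappa|\y|\le1$ and $\phi_\kappa(|\y|)\le1+\kappa|\y|^2/2\le2$. Each of these $m-k$ models therefore accepts one of $\x\pm\y$, and so $F_k$ accepts one of them.

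For the lower bound, take the vectors of Lemma~\ref{lem:lower} and let $A_i=D_0(\uu_i)$. Any point accepted by an ensemble satisfying $k$-majority has at least $q$ votes, and so is at distance at least $\Lambda/40$ from the origin.

For (ii), suppose first that $\kappa\le1/2$, and let $A_i=D_\kappa(\uu_i)$ with the same vectors. If $\y$ has $q$ votes, then Lemma~\ref{lem:lower} applied to $\y/\phi_\kappa(|\y|)$ gives $|\y|/\phi_\kappa(|\y|)\ge\Lambda/40$. On the other hand, by the inequality of arithmetic and geometric means,
\[
\phi_\kappa(\rho)\ge\rho\,\frac{\sqrt{\kappa(2+\kappa)}}{1+\kappa}\ge\rho\sqrt\kappa.
\]
Hence $\kappa\le1600/\Lambda^2$, a contradiction. If $\kappa>1/2$, take orthonormal $\e_1,\e_2$. The four balls $D_\kappa(\pm\e_1)$, $D_\kappa(\pm\e_2)$ are disjoint, because $\sqrt2(1+1/\kappa)>2/\kappa$. Divide the models evenly among them. Then every point has at most $(m+3)/4<(3m+4)/8\le q$ votes.
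\end{proof}

In high dimension, permission to overrule a lead of $k$ votes thus divides the price by about $\sqrt{k+1}$, and multiplies the tolerable curvature by about $k+1$.

Equal performance of the models does not prevent these examples. We may add the same distant half-space to every $A_i$ without affecting the curvature bound. All models are then perfect on data whose positive points lie in that half-space and whose negative points lie in the open unit ball. The lower bound in (i) persists, and the cost in (ii) is as large as we wish.

\subsection{The Exact Price of Majority Vote}
\label{ssec:exact}

For $k=0$ and odd $m$ we can remove the gap between the constants. The extremal models lie in a plane and have alternating orientations, as in Gale's construction of evenly distributed points \cite{Gale}.

\begin{lemma}
\label{lem:fan}
Let $m$ be odd, $d\ge2$, and let $\alpha_1,\dots,\alpha_m>0$ sum to $\pi/2$. There are unit vectors $\uu_1,\dots,\uu_m$ such that, for every $\y$, at most $(m-1)/2$ indices satisfy $\ip{\uu_i}{\y}>|\y|\sin\alpha_i$.
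\end{lemma}

\begin{proof}
Divide $[0,\pi]$ into consecutive closed intervals $I_i$ with lengths $2\alpha_i$ and midpoints $\beta_i$. In a fixed plane, write $\e(\omega)=(\cos\omega,\sin\omega)$, and define $\uu_i$ by $\ip{\uu_i}{\e(\omega)}=(-1)^i\sin(\omega-\beta_i)$. Projecting on this plane preserves the inner products and does not increase $|\y|$. It thus suffices to consider $\y=\pm\e(\omega)$ with $\omega\in I_j$ for some $j$.

The index $j$ does not satisfy the inequality, since $|\omega-\beta_j|\le\alpha_j$. For $i<j$, the sign of $\ip{\uu_i}{\e(\omega)}$ is $(-1)^i$, and for $i>j$ it is $(-1)^{i-1}$. These $m-1$ signs alternate, so exactly half of them are positive and half negative.
\end{proof}

\begin{theorem}
\label{thm:exact}
Let $m\ge3$ be odd and $d\ge2$.
\begin{itemize}
\item[(i)] Suppose that flat models have costs $\delta_1,\dots,\delta_m$ at $\x$, not all zero, and let $R$ be the solution of $\sum_i\arcsin(\delta_i/R)=\pi/2$. Then majority vote accepts a point within distance $R\le\sum_i\delta_i$ of $\x$. For any positive costs, there are linear models with these costs for which no closer point is accepted.
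\item[(ii)] Let $\theta=\pi/(2m)$. If $\kappa\le1/\cos\theta-1$, then
\[
\Pi(m,0,d,\kappa)=\frac{2+\kappa}{(1+\kappa)\sin\theta+\sqrt{1-(1+\kappa)^2\cos^2\theta}}.
\]
Otherwise, $\Pi(m,0,d,\kappa)=\infty$. In particular, $\Pi(m,0,d,0)=1/\sin\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), the sum decreases continuously from at least $\pi/2$ to $0$ as $R$ grows from $\max_i\delta_i$, so $R$ is well defined. The inequality $\arcsin s\le\pi s/2$ gives $R\le\sum_i\delta_i$. Put $\alpha_i=\arcsin(\delta_i/R)$. As in the proof of Theorem~\ref{thm:walk}, each model accepts a half-space $\{\x+\y:\ip{\uu_i}{\y}\ge\delta_i\}$ with $|\uu_i|=1$. The zone theorem gives a unit vector $\e$ with $|\ip{\uu_i}{R\e}|\ge\delta_i$ for all $i$. Every model accepts one of $\x\pm R\e$, so one of these points has a majority.

Conversely, take exactly these half-spaces, with the vectors of Lemma~\ref{lem:fan}. If $|\y|<R$, then each model accepting $\x+\y$ has $\ip{\uu_i}{\y}\ge R\sin\alpha_i>|\y|\sin\alpha_i$. Such models form a minority.

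For (ii), consider the inequality
\begin{equation}
\label{eq:quad}
\phi_\kappa(\rho)\le\rho\sin\theta,
\end{equation}
that is, $\kappa\rho^2-2(1+\kappa)\rho\sin\theta+2+\kappa\le0$. Its discriminant is $4\Delta$, where $\Delta=1-(1+\kappa)^2\cos^2\theta$. It has a solution iff $\Delta\ge0$, and its least solution $\rho^*$ is then the value in the statement. Moreover,
\[
\kappa\rho^*=(1+\kappa)\sin\theta-\sqrt\Delta\le\tan\theta\le1.
\]
Apply the zone theorem, with all $\alpha_i=\theta$, to the vectors of Lemma~\ref{lem:ball}. The resulting $\e$ has $|\ip{\uu_i}{\rho^*\e}|\ge\phi_\kappa(\rho^*)$ for all $i$. Every model accepts one of $\x\pm\rho^*\e$, so the price is at most $\rho^*$.

Conversely, for any $\kappa$, let $A_i=D_\kappa(\uu_i)$ with the vectors of Lemma~\ref{lem:fan} for $\alpha_i=\theta$. If a majority accepts $\y$, then some accepting model has $\phi_\kappa(|\y|)\le\ip{\uu_i}{\y}\le|\y|\sin\theta$. Thus $|\y|$ satisfies \eqref{eq:quad}, so $\Delta\ge0$ and $|\y|\ge\rho^*$.
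\end{proof}

The transition is abrupt. As the curvature grows from zero to the threshold, which is about $\pi^2/(8m^2)$, the price rises from $1/\sin\theta$ to $\cot(\theta/2)$, by a factor of less than two. Immediately above the threshold it is infinite.

\subsection{Discussion on Accuracy, Labels and Norms}
\label{ssec:discussion}

We first consider what the price buys in accuracy, in the classical jury model. Given the true label, the models err independently with probability $1/3$ each. For a monotone voting rule $g:\{0,1\}^m\to\{0,1\}$, let its \emph{error} be the larger of its probabilities of false acceptance and false rejection. Let its \emph{price} be the worst-case cost of reaching a point it accepts, over linear models in all dimensions with individual costs at most $1$.

\begin{corollary}
As $\epsilon\to0$, the least price of a monotone voting rule with error at most $\epsilon$, on any number of models, is $\Theta(\sqrt{\log(1/\epsilon)})$. For majority vote on an odd number of models, it is $\Theta(\log(1/\epsilon))$.
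\end{corollary}

\begin{proof}
A rule of price $K$, applied to the models of Example~\ref{ex:orth}, accepts a point with at most $K^2$ votes. By monotonicity, it accepts a negative input whenever the corresponding models err. Its error is thus at least $3^{-K^2}$.

Conversely, take $F_k$ with $m=4h$. Its price is at most $4\Lambda\le8\sqrt m$ by Theorem~\ref{thm:main}. Since $3m/8\le q\le m/2$, it errs only if at least $3m/8$ models do. By Hoeffding's inequality, this has probability at most $e^{-m/288}$.

Majority vote has error between $3^{-m}$ and $e^{-m/18}$, and price $\Theta(m)$ by Theorem~\ref{thm:exact}.
\end{proof}

The quota rule favours acceptance, whereas RAE asks for CEs for both labels. For linear models, both can be provided at the same order of cost, and along a single direction for all users.

\begin{proposition}
For any $m$ linear models and $0\le k<m$, there are an ensemble $F$ satisfying $k$-majority and a vector $\y$ with $|\y|\le2\Lambda$ such that the following holds. If $\delta$ exceeds the distance from $\x$ to every model's boundary, then $F$ labels one of $\x\pm\delta\y$ differently from $\x$.
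\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:walk} to the unit normals with all $w_i=1$. This gives $\y$ and a set $I$ of at least $m-k$ models with $|\ip{\uu_i}{\y}|\ge1$. Let $F$ be majority vote within $I$, with ties decided by the first member of $I$. Removing at most $k$ models cannot cancel a lead of more than $k$, so $F$ satisfies $k$-majority. Every model in $I$ gives opposite labels to $\x+\delta\y$ and $\x-\delta\y$. Hence so does $F$.
\end{proof}

Costs are also commonly measured in the $\ell_1$ norm. This norm is the worst possible, up to a constant factor, and relaxing majority vote helps in it only once $k$ exceeds the dimension.

\begin{proposition}
In any norm, if flat models have mean cost $\bar\delta$ at $\x$, then $F_k$ accepts a point within distance $2\bar\delta mr/h$ of $\x$. In the $\ell_1$ norm, for $d\ge2$ and $4h\le m$, there are linear models with costs at most $1$ for which every ensemble satisfying $k$-majority requires cost at least $mr/(140h)$.
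\end{proposition}

\begin{proof}
We may assume $\bar\delta>0$. Each model accepts a half-space $\{\x+\y:f_i(\y)\ge\delta_i\}$, where $f_i$ has norm one and $\delta_i$ is its cost. By the plank theorem, there is $\y$ with $\|\y\|\le m\bar\delta$ such that every model accepts one of $\x\pm\y$. This suffices if $r=h$. If $r=d$, use the coordinates of John's theorem. The mean Euclidean distance to these half-spaces is at most $\sqrt d\,\bar\delta$, so Lemma~\ref{lem:walk} gives a point accepted by $F_k$ at cost at most $2\sqrt d\,\bar\delta\Lambda=2\bar\delta md/h$.

For the lower bound, let $A_i=\{\ip{\uu_i}{\cdot}\ge1/\sqrt2\}$, with the vectors of Lemma~\ref{lem:lower}. Each $\uu_i$ has a coordinate of absolute value at least $1/\sqrt2$, so the $\ell_1$ costs at the origin are at most $1$. If $\y$ has $q$ votes, then the lemma applied to $\sqrt2\,\y$ gives
\[
\|\y\|_1\ge\frac t2\cdot\frac{m}{5\sqrt2\,\pi h}\ge\frac{mr}{140h}.\qedhere
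\]
\end{proof}

Finally, we show why this section is restricted to two labels. For general $\Classes$, let a linear model choose the label with the largest of given affine scores, with ties broken by an order of its own. Call a voting rule $g:\Classes^m\to\Classes$ \emph{explainable} iff $\x\mapsto g(M_1(\x),\dots,M_m(\x))$ is non-constant for all non-constant linear models. This asks only that CEs exist, at any cost.

\begin{proposition}
For two labels, $g$ is explainable iff reversing all votes always reverses its outcome. For three or more labels, $g$ is explainable iff it copies one fixed vote, up to a permutation of the labels.
\end{proposition}

\begin{proof}
Let $v_i\ne w_i$ for all $i$. There are linear models which vote $v$ where the first feature is negative and $w$ elsewhere. An explainable rule must therefore have $g(v)\ne g(w)$. For two labels this is the stated condition. It is also sufficient, because the votes are reversed between the far ends of any line parallel to no model's boundary. For three or more labels, necessity follows from the product colouring theorem, and sufficiency is immediate.
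\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusion}

We have studied when an ensemble can honour the recourse it recommends. Query-based methods which select among their models' predictions and CEs can guarantee this only by copying one model. Combining the CEs avoids this conclusion for binary linear and nearly linear models. For these we determined the optimal trade-off between majority vote and cost, and the curvature at which the guarantee is lost.

This work has some limitations. The results concern the worst case, and we have not measured how often recourse goes unhonoured on real data. Our methods keep no record of past recommendations; a bank could instead record its promises, at the risk of accepting applicants whom almost all of its models reject. The positive results assume a symmetric cost and unconstrained features, and the algorithm uses closest CEs. They do not cover general neural networks or trees, for which Theorem~\ref{thm:main}(ii) shows that further assumptions are necessary.

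Several questions remain open. It would be interesting to find the exact price for $k\ge1$, and to identify conditions on training under which the random walk succeeds for strongly non-linear models. We also do not know whether majority vote over $2t+1$ linear models has the lowest price among all fixed monotone voting rules which give CEs for both labels and cannot be overturned by $t$ dissenting models.

\end{document}
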